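# On slow convergence and non-stationary limits in the topology optimization of trusses in contact

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Evgrafov and Patriksson approximate the stress constrained weight minimization of a truss in unilateral contact by allowing a duality gap $\varepsilon$ in the equilibrium problem. They prove that global solutions converge, without a rate, and that limits of KKT points satisfy a Fritz John condition. We show how far these results can be improved.

With one load case, the error in the optimal weight is $O(\sqrt\varepsilon)$, and this is sharp. With two load cases, we construct straight rods of $m=3k+4$ bars whose error has exact order $\varepsilon^\alpha$, where $\alpha=2^{-(m-1)/3}$. Conversely, an exponent $2^{-O(m)}$ is always valid for a fixed number of load cases and $O(m)$ degrees of freedom.

We also construct two-load rods of twelve bars for which exact local minimizers of the relaxed problems converge to a non-stationary point. A feasible straight segment descends from this point to the global optimum, which can be lighter by any factor.

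The limiting designs of these two-load rods have no vanishing bars, and their contact is strictly complementary. The rods use several obstacles, unequal stress bounds, and specially chosen loads and gaps.

KEY WORDS: topology optimization; unilateral contact; $\varepsilon$-perturbation; rate of convergence; stationarity; MPEC

## 1. INTRODUCTION

The lightest truss that obeys given stress bounds is usually sought through a sequence of relaxed problems. The user of such a scheme needs to know how small the relaxation parameter must be, and what is obtained in the limit when the relaxed problems are solved only locally.

We study both questions for the scheme of Evgrafov and Patriksson [1], which was designed for trusses in contact with rigid obstacles. The difficulties it addresses are vanishing bars and complementarity conditions. We show that two load cases and obstacles at positive gaps create a further difficulty, even at designs near which the equilibrium state is a smooth function of the bar volumes.

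Upper bounds on the error are given in Theorems 3.3 and 3.4. The lower bounds are Theorems 4.5 and 4.6, and the non-stationary limit is constructed in Theorem 4.8.

### 1.1. Equilibrium problem

Consider a truss with $m$ bars, $n$ degrees of freedom and $r$ obstacles, and normalize the Young modulus to one. A design is a vector $x\in\mathbb R^m_+$ of bar volumes. Bar $i$ is *present* if $x_i>0$. A displacement $u$ produces the strain $B_iu$ in bar $i$, where $B_i$ is a row of $B\in\mathbb R^{m\times n}$. Non-penetration reads $Cu\le g$, where $CC^t=I$. The stress bounds satisfy $\underline\sigma_i\le0\le\bar\sigma_i$.

A state consists of bar forces $s$ (stress times volume), contact forces $\lambda$ and displacements $u$. We call it *admissible* for the design $x$ and the load $f$ if

$$B^ts+C^t\lambda=f,\qquad \lambda\ge0,\qquad Cu\le g,\qquad \underline\sigma_ix_i\le s_i\le\bar\sigma_ix_i \tag{1}$$

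Its *duality gap* is the sum of the complementary and potential energies:

$$G=\frac12\sum_{x_i>0}\frac{s_i^2}{x_i}+g^t\lambda+\frac12\sum_ix_i(B_iu)^2-f^tu$$

Eliminating $f$ by (1) gives an identity of Prager–Synge type [2]:

$$G=\frac12\sum_{x_i>0}x_i\Big(\frac{s_i}{x_i}-B_iu\Big)^2+\lambda^t(g-Cu) \tag{2}$$

Thus $G\ge0$, with equality exactly when the present bars obey Hooke's law and the contact is complementary.

### 1.2. Weight minimization problem

Given loads $f^1,\dots,f^L$, let $Z$ be the polyhedron of points $z$ consisting of a design and one admissible state for each load. Denote their duality gaps by $G^1,\dots,G^L$, and put $w(x)=\sum_ix_i$. The original problem and its relaxation from Reference [1] are

$$(\mathcal W)\qquad \min\{w(x): z\in Z,\ G^\ell(z)=0\text{ for all }\ell\}$$

$$(\mathcal W^\varepsilon)\qquad \min\{w(x): z\in Z,\ G^\ell(z)\le\varepsilon\text{ for all }\ell,\ x_i\ge\delta(\varepsilon)\text{ for all }i\}$$

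Here $\delta$ is any positive function with $\delta(\varepsilon)/\varepsilon\to0$ as $\varepsilon\downarrow0$. We assume that $(\mathcal W)$ is feasible, and denote the two infima by $w^*$ and $w^\varepsilon$. A design is *feasible* if it is part of a feasible point of $(\mathcal W)$. Constants in estimates involving $\varepsilon$ may depend on the problem data.

### 1.3. A two-bar example

A *rod* is a truss with collinear nodes $0,\dots,m$ at unit distances. Node $0$ is fixed, the other nodes move axially, and $B_iu=u_i-u_{i-1}$ with $u_0=0$.

Take $m=2$, one load $f=(2,-1)$, stress bounds $[-1,4]$ and the obstacle $u_2\le1$. Then $s=(1-\lambda,-1-\lambda)$, so $x_2\ge1+\lambda$. At a feasible point $u_1\le u_2+1\le2$, so $x_1\ge(1-\lambda)/2$. Hence $w^*=3/2$, attained at $x=(1/2,1)$, $u=(2,1)$, $\lambda=0$.

Keep this state and reduce $x_1$ by $\eta\le1/4$. The state remains admissible, and $G=2\eta^2/x_1\le8\eta^2$. Therefore, for small $\varepsilon$,

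$$w^*-w^\varepsilon\ge\sqrt{\varepsilon/8} \tag{3}$$

## 2. PREVIOUS RESULTS

### 2.1. Perturbations of truss problems

Cheng and Guo [3] relaxed the stress constraints and proved that the optimal values converge. Petersson [4] treated optimal solutions, and Patriksson and Petersson [5] included contact. These convergence results are qualitative. Stolpe and Svanberg [6] showed that following solutions of the relaxed problems can miss the global optimum.

For $(\mathcal W^\varepsilon)$, Reference [1] proves the convergence of global solutions (Propositions 4.12 and 4.13) and a Fritz John condition at limits of KKT points (Theorem 4.14). It presents these results for one load case and states that they extend to several. Strengthening the optimality conditions is posed there as the main open task.

The Fritz John condition holds at every feasible point with a positive design. Indeed, such a point minimizes each $G^\ell$ over $Z$, so the objective can be given the multiplier zero. This degeneracy is familiar from Ye and Zhu [7]. It leaves open whether the limits have some better property.

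### 2.2. General MPEC and polynomial problems

Scholtes [8] obtained C-stationary limits for his relaxation of mathematical programs with equilibrium constraints (MPECs) under MPEC-LICQ. Bai *et al.* [9] obtain C-stationarity for a regularized gap function under qualifications of Mangasarian–Fromovitz type. Reference [10] gives an abstract example in which local minimizers of a gap penalty tend to a local maximizer of a bilevel program. These results do not decide whether the mechanical structure of $(\mathcal W)$ can replace a constraint qualification.

Repeated squaring is the classical source of exponentially small Hölder exponents; see Example 1 of Reference [11] and the works cited there. Bienstock *et al.* [12] use it to produce nearly feasible, superoptimal points of polynomial programs. Beck *et al.* [13] use it in a bilevel program with a non-convex lower level and quadratic lower-level constraints.

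We borrow this idea. The new step is to obtain the squaring inequalities from a linearly elastic rod, and to prevent the optimizer from evading them by removing bars. At positive designs, our lower-level problems are strongly convex quadratic programs with simple bounds.

## 3. GENERAL PROPERTIES OF THE RELAXATION

### 3.1. Closedness and regularity

The first proposition is essentially Propositions 4.3 and 4.6 of Reference [1]. We include a short proof.

**Proposition 3.1 (Closedness)**
If $z^\nu\in Z$, all gaps $G^\ell(z^\nu)$ tend to zero, and $x^\nu\to x$, then $x$ is feasible. Moreover, $w^\varepsilon\le w^*+m\delta(\varepsilon)$ for small $\varepsilon$.

*Proof*
Fix a load. Along a subsequence, $s^\nu\to s$ and $\lambda^\nu=C(f-B^ts^\nu)\to\lambda$. By (2), $B_iu^\nu\to s_i/x_i$ whenever $x_i>0$, and $C_ju^\nu\to g_j$ whenever $\lambda_j>0$. Linear images of the polyhedron $\{Cu\le g\}$ are closed, so some $u$ in it attains all these limits. The state $(s,\lambda,u)$ is admissible and has zero gap.

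In particular, $w^*$ is attained. Add $\delta(\varepsilon)$ to every volume of an optimal design and keep its states. Each gap is then at most $\delta(\varepsilon)\|Bu\|^2/2$, which is below $\varepsilon$ for small $\varepsilon$. □

**Proposition 3.2 (Regularity)**
For all but finitely many $\varepsilon>0$, every local minimizer of $(\mathcal W^\varepsilon)$ with $\min_ix_i>\delta(\varepsilon)$ is a KKT point.

*Proof*
Put $\Gamma=\max_\ell G^\ell$. Call a point $z\in Z$ with positive design *critical* if no feasible direction $h$ of $Z$ satisfies $\nabla G^\ell(z)^th<0$ for all maximizing indices $\ell$.

The critical set is semialgebraic, so it is a finite union of connected smooth manifolds [14, Proposition 2.9.10]. We may take each manifold inside the relative interior of one face of $Z$, with a constant set of maximizing indices. If $h$ is tangent to such a manifold, then both $\pm h$ are feasible directions, and the maximizing functions have a common derivative along $h$. By criticality, this derivative is zero. Thus $\Gamma$ has finitely many critical values.

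For any other $\varepsilon$, either no gap constraint is active at the minimizer, or a feasible direction of $Z$ has negative derivative for all active gaps. The Fritz John conditions relative to $Z$ then have a non-zero objective multiplier. Since $Z$ is polyhedral, they are the KKT conditions. □

### 3.2. Error bounds

We use Hoffman's bound [15]: the distance from a point to the solution set of a fixed consistent linear inequality system is at most a constant times its largest violation.

**Theorem 3.3 (One load case)**
If $L=1$, there is a constant $K$ such that $w^\varepsilon\ge w^*-K\sqrt\varepsilon$ for all $\varepsilon>0$. Hence $|w^*-w^\varepsilon|=O(\sqrt\varepsilon)$, and by (3) the exponent is best possible.

*Proof*
We may assume $w^*>0$. Call a solution $(s,\lambda)$ of $B^ts+C^t\lambda=f$ *basic* if the rows of $B$ and $C$ indexed by its support are linearly independent. There are finitely many basic solutions. Let $\beta>0$ be a lower bound for the moduli of their non-zero entries, and let $M>0$ be an upper bound for the moduli of the stress bounds.

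Take a feasible point $(x,s,\lambda,u)$ of $(\mathcal W^\varepsilon)$, and freeze $u$ and $\sigma_i=s_i/x_i$. On the polyhedron

$$P=\Big\{(y,\mu)\ge0:\ \sum_iy_i\sigma_iB_i^t+C^t\mu=f\Big\}$$

both the weight and

$$\gamma(y,\mu)=\frac12\sum_iy_i(\sigma_i-B_iu)^2+\mu^t(g-Cu)$$

are linear functions with non-negative coefficients. We claim that every vertex of $P$ satisfies

$$w(y)\ge w^*-K\sqrt{\gamma(y,\mu)} \tag{4}$$

with $K$ depending only on the problem data.

Suppose $w(y)<w^*$, since otherwise (4) is trivial. Let $I$ and $J$ be the supports of $y$ and $\mu$, and put $s'_i=y_i\sigma_i$. Then $(s',\mu)$ is basic and $s'_i\ne0$ on $I$. Consequently $y_i\ge\beta/M$ and $|\sigma_i|\ge\kappa:=\beta/w^*$ on $I$. Consider the following system in $v$:

$$Cv\le g,\quad C_jv\ge g_j\ (j\in J),\quad \underline\sigma_i\le B_iv\le\bar\sigma_i,\quad \operatorname{sign}(s_i')B_iv\ge\kappa\ (i\in I) \tag{5}$$

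It is one of finitely many systems determined by the data. The vector $u$ violates it by at most $\max\{\sqrt{2M\gamma/\beta},\gamma/\beta\}$.

An inconsistent linear system has a positive least violation. Hence there is $\gamma_0\in(0,1]$, depending only on the data, such that $\gamma\le\gamma_0$ implies that (5) is consistent. In that case Hoffman's bound gives a solution $v$ with $\|v-u\|=O(\sqrt\gamma)$. Put $y_i'=s_i'/(B_iv)$ on $I$, and $y_i'=0$ elsewhere. Then $(y',s',\mu,v)$ is feasible in $(\mathcal W)$, and for $i\in I$,

$$|y_i'-y_i|\le|s_i'|\kappa^{-2}|B_iv-\sigma_i|=O(\sqrt\gamma)$$

This proves (4) for $\gamma\le\gamma_0$. For $\gamma>\gamma_0$, it suffices to take $K\ge w^*/\sqrt{\gamma_0}$.

Finally, $(x,\lambda)\in P$ is a convex combination of vertices plus a non-negative vector. Averaging (4) and using the concavity of the square root gives $w(x)\ge w^*-K\sqrt\varepsilon$. □

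For several loads we use quantifier elimination [16, Theorem 14.16]. If a subset of $\mathbb R^2$ is defined with $N$ existential quantifiers and real polynomials of degree at most three, then it has a quantifier-free description by polynomials of degree $2^{O(N)}$.

**Theorem 3.4 (Several load cases)**
Let $N=m+L(m+r+n)$. There is an absolute constant $c_0$ such that $|w^*-w^\varepsilon|=O(\varepsilon^{1/D})$ for some positive integer $D\le2^{c_0N}$.

*Proof*
Let $\Omega$ be the set of pairs $(\varepsilon,y)$ for which some $z\in Z$ has all gaps at most $\varepsilon$ and weight at most $w^*-y$. After substituting $s_i=x_i\sigma_i$ in (1) and (2), this set is defined with $N$ quantified variables and cubic polynomials. It therefore has a quantifier-free description by finitely many non-zero polynomials of degree at most $D\le2^{c_0N}$.

Put $y(\varepsilon)=\sup\{y:(\varepsilon,y)\in\Omega\}$. Then $w^*-w^\varepsilon\le y(\varepsilon)$, and $y(\varepsilon)\to0$ by Proposition 3.1. The point $(\varepsilon,y(\varepsilon))$ lies on the boundary of $\Omega$, so one of the polynomials vanishes there.

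Divide that polynomial by the largest possible power of $\varepsilon$, obtaining $Q$ with $Q(0,\cdot)\not\equiv0$. Near the origin, $|Q(0,y)|$ is at least a positive multiple of $|y|^D$, while $Q(\varepsilon,y)-Q(0,y)=O(\varepsilon)$. Hence $y(\varepsilon)^D=O(\varepsilon)$. Proposition 3.1 bounds the error in the other direction. □

## 4. RODS WITH TWO LOAD CASES

### 4.1. Motivation

Our first load pulls the rod against one family of stops, which cuts it into *blocks*. Each block is stretched to its stress limit, and this leaves one free parameter $t_j$ among its volumes. The second load pushes the rod against another family of stops, which cuts it into *segments*. A segment that straddles two blocks imposes

$$t_{j+1}\ge\varphi(t_j),\qquad \varphi(t):=\frac{t^2}{12+8t}$$

A segment inside the last block imposes $t_k=0$. All the parameters must then vanish, but a tiny error in the last block permits a large change in the first.

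### 4.2. Construction

Let $\xi\ge3$. We use the seven types of bar in Table I. All have the same tensile bound $\bar\sigma_i=S$.

Table I. Types of bar.

| Type | a | b | c | p | e | d | q |
|---|---|---|---|---|---|---|---|
| Reference volume $\hat x_i$ | 2 | 2 | 1 | 2 | 1 | $\xi$ | 2 |
| Reference stress $\hat\sigma_i$ in load case 2 | $-1$ | $-1/2$ | $1/4$ | $-2$ | $-1/2$ | 0 | $-1-2/\xi$ |
| Compressive bound $\underline\sigma_i$ | $-1$ | $-1$ | $-1$ | $-2$ | $-1$ | $-1$ | $-2$ |

Reading from the fixed node, with parentheses marking the blocks, define the rods

$$R_k=(\mathrm{abc})^k(\mathrm{apae})\quad(k\ge1),\qquad T_\xi=(\mathrm d)(\mathrm{qabc})(\mathrm{abc})(\mathrm{apae})$$

Number the blocks other than (d) by $0,\dots,k$, so that $k=2$ for $T_\xi$. The reference weight $\hat w=w(\hat x)$ is $5k+7$ for $R_k$ and $19+\xi$ for $T_\xi$. Fix any $S>\hat w$.

The reference displacements and forces in the two load cases are

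$$\hat u^1_i=Si,\qquad \hat s^1_i=S\hat x_i,\qquad \hat u_i^2=\sum_{j\le i}\hat\sigma_j,\qquad \hat s_i^2=\hat\sigma_i\hat x_i$$

Place a *right stop* $u_i\le\hat u_i^1$ at the last node of every block. Place a *left stop* $u_i\ge\hat u_i^2$ at the right end of every a-bar. All initial gaps are at least one. No node has two stops, so $CC^t=I$. The left stops cut the rods into the segments

$$R_k:\ \mathrm a\,|\,\mathrm{bca}\,|\cdots|\,\mathrm{bca}\,|\,\mathrm{pa}\,|\,\mathrm e,\qquad T_\xi:\ \mathrm{dqa}\,|\,\mathrm{bca}\,|\,\mathrm{bca}\,|\,\mathrm{pa}\,|\,\mathrm e$$

Let $\mathbf 1_{\rm right}$ and $\mathbf 1_{\rm left}$ be the indicator vectors of the two families of stops. The loads are

$$f^1=B^t\hat s^1+2S^2\mathbf 1_{\rm right},\qquad f^2=B^t\hat s^2-2S^2\mathbf 1_{\rm left}$$

We also use a variant $R_k'$, obtained from $R_k$ by increasing $f^2$ by one at node 3.

Call the right stops *loaded* in case 1, and the left stops *loaded* in case 2. In either case, write $\Delta_i=s_i-\hat s_i$ and $\Delta_{m+1}=0$. Force balance at node $i$ says

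$$\begin{aligned}
\lambda_i&=2S^2\pm(\Delta_i-\Delta_{i+1})&&\text{at a loaded stop}\\
\Delta_i-\Delta_{i+1}&=\pm\lambda_i&&\text{at any other stop}\\
\Delta_i-\Delta_{i+1}&=0&&\text{elsewhere}
\end{aligned} \tag{6}$$

The sign is plus at left stops and minus at right stops. For $R'_k$ in case 2, the right-hand side at node 3 is increased by one.

The stress bounds give $|s_i-s_{i+1}|\le Sw(x)$. Therefore, at every loaded stop,

$$w(x)<S\quad\Longrightarrow\quad\lambda_i\ge S(S-\hat w)>0 \tag{7}$$

For $R_k$ and $T_\xi$, the reference quantities form a feasible point $\hat z$, with contact force $2S^2$ at the loaded stops. All other stops have positive clearance. Thus the contact at $\hat z$ is strictly complementary, and the stiffness matrix is positive definite. The problem for $R_k'$ is feasible as well, since a sufficiently thick rod obeys the stress bounds without touching a stop.

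### 4.3. Feasible designs

Call a design *shifted* if $x_i=\hat x_i+t_j$ throughout block $j$, with $t_j>-1$, for $j=0,\dots,k$. In $T_\xi$, the volume $x_1>0$ of the d-bar is an additional parameter.

Consider load case 2 on a segment whose ends are at their reference positions and whose interior nodes carry no contact force. By (6), $s_i=\hat s_i^2-\rho$ on the segment for some $\rho$. Hooke's law determines $\rho$ through

$$\sum_i\frac{\hat s_i^2-\rho}{x_i}=\sum_i\hat\sigma_i \tag{8}$$

where the sums run over the segment. Write the resulting stress in its final a-bar as $-1-\eta$. The compressive bound of that bar is then $\eta\le0$.

**Proposition 4.1 (Segments)**
For a shifted design of $R_k$ or $T_\xi$, Equation (8) gives the following.

(i) On a segment bca, let $t=t_j$, $t'=t_{j+1}$ and $A=(1+t)^{-1}+(2+t)^{-1}$. Then
$$\eta=\frac{\varphi(t)-t'}{2+t'+1/A}$$

(ii) On the segment pa, $\eta=t_k/(4+2t_k)$, and the stress in the p-bar is $-2+\eta$.

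(iii) On the segment dqa, let $h=2x_1/\xi-2$. Then
$$\eta=\frac{t_0(h-t_0)}{(2+t_0)(2+t_0+2x_1)}$$

*Proof*
In case (i), $\rho=t'+(2+t')\eta$, and (8) reads

$$\frac{1+\rho}{2+t}-\frac{1/4-\rho}{1+t}+\eta=\frac14$$

The identity

$$\frac1{2+t}-\frac1{4(1+t)}-\frac14=-\frac{t^2}{4(1+t)(2+t)}=-A\varphi(t)$$

turns this into $A(\rho-\varphi(t))+\eta=0$, which proves (i).

In cases (ii) and (iii), Equation (8) gives, respectively,

$$\rho=\frac{3t_k}2,\qquad \rho=\frac{(2+2/\xi)t_0x_1}{2+t_0+2x_1}$$

Substitution in $(\hat s_i^2-\rho)/x_i$ gives the stated stresses. □

The next proposition covers all topologies, including those with bars removed.

**Proposition 4.2 (Designs of weight below $S$)**

(i) For $R_k$, the only feasible design of weight below $S$ is $\hat x$.

(ii) For $T_\xi$, the feasible designs of weight below $S$ are those with $0\le x_1<S-19$ and $x_i=\hat x_i$ for $i\ge2$.

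(iii) For $R'_k$, there is no feasible design of weight below $S$.

*Proof*
Take a feasible point with $w(x)<S$. By (7), every node with a loaded stop is at its reference position.

*Step 1: if the last bar of a numbered block is present, then the block is shifted.* Work in load case 1, and let $l$ be that bar. Since $\hat x_l=1$ and $\underline\sigma_l=-1$, we have $\Delta_l\ge-x_l-S>-2S$.

Suppose that $i<l$ belongs to the block, and that bars $i+1,\dots,l$ are present with a common value of $\Delta$. Their strains are at most $S$, so $u_i\ge Si>0$. No left stop is touched at node $i$. Hence $\Delta_i=\Delta_l$ and $s_i=2S+\Delta_l>0$, so bar $i$ is present.

By induction, the whole block is present. Its strains are at most $S$ and average $S$, so they all equal $S$. Thus $x_i=\hat x_i+\Delta_l/S$ on the block, and the shift $\Delta_l/S=x_l-1$ exceeds $-1$.

*Step 2: the last block has its reference volumes.* In load case 2, balance at node $m$ gives $s_m=-1/2-\lambda_m<0$. The e-bar is therefore present, and Step 1 applies. By Proposition 4.1(ii), the compressive bounds on the segment pa force $t_k=0$.

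*Step 3: backward induction.* Suppose block $j+1$ has its reference volumes, and consider the segment bca that joins it to block $j$, in load case 2. The a-bar is present, its strain is at least $-1$, and its right end has displacement at most $-1$. Its left end therefore has non-positive displacement and does not touch the right stop.

By (6), $\Delta$ is constant on the segment. The compressive bound of the a-bar gives $\Delta\ge0$. The c-bar thus carries a force of at least $1/4$ and is present. By Step 1, block $j$ is shifted. Proposition 4.1(i) now gives $\varphi(t_j)\le0$, so $t_j=0$.

This proves (i) and the necessity in (ii). For sufficiency in (ii), change $x_1$ in $\hat z$ and keep all displacements. Load case 2 is unaffected, because the d-bar has zero strain. In load case 1, set

$$s_1=Sx_1,\qquad \lambda_1=2S^2+S(\xi-x_1) \tag{9}$$

The resulting point is feasible.

For (iii), the same induction gives the reference volumes on blocks $1,\dots,k$. In load case 2, node 3 again does not touch its stop, but now $\Delta_2=\Delta_3=\Delta_4+1\ge1$. Thus $s_2\ge0$ and $s_3>0$, and block 0 is present by Step 1. The strains of bars 2, 3 and 4 sum to at least $-1$. The loaded stops require this sum to be $-5/4$, a contradiction. □

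### 4.4. Relaxed designs

**Proposition 4.3 (Small gaps)**
Let $x$ be a shifted design of $R_k$ or $T_\xi$ with $w(x)<S$, all $t_j\in[-1/4,1]$, and $t_{j+1}=\varphi(t_j)$ for $0\le j<k$. For $T_\xi$, assume also $x_1=\xi(1+t_0/2)$. Then $x$ has admissible states with

$$G^1=0,\qquad G^2\le\tfrac54t_k^2$$

The same holds for $R_k'$ if the relation for $j=0$ is replaced by $t_0=0$, $t_1=1$.

*Proof*
In load case 1, take $u=\hat u^1$ and $s_i=Sx_i$.

In load case 2, keep the nodes with left stops at their reference positions, and treat the segments separately.

- On the initial segment a, take stress and strain $-1$.
- On a segment bca, use the solution of (8). Here $\eta=0$ and $\rho=t_{j+1}\in[0,1/20]$. The stresses in the b-bar and the c-bar lie in $[-3/5,0]$ and $[0,1/3]$.
- On the first segment bca of $R_k'$, use the reference stresses and strains instead. The a-bar then carries $-3$, which balances the extra load.
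- On dqa, use (8). Here $\eta=0$ and $\rho=t_0$. The stress in the d-bar is $-t_0/x_1\in[-1,1]$. The stress in the q-bar is $-1-4/(\xi(2+t_0))\in[-2,-1]$.
- On e, take the force $-1/2$ and the strain given by Hooke's law.
- On pa, take the reference forces and the reference strains. The stress bounds hold because $t_k\ge0$.

In both load cases, the stops that are not loaded have positive clearance, and we give them zero force. The first equation in (6) defines the remaining contact forces, which are positive by (7). Only the segment pa contributes to (2), and its contribution is $5t_k^2/(4+2t_k)$. □

For $R_k$ and $T_\xi$, apply this with $t_0=-\beta$, where $0<\beta\le1/4$. Since $\varphi(t)\le t^2/10$ for $t\ge-1/4$, we have

$$\sum_{j\ge1}t_j\le\frac\beta{39},\qquad t_k\le10\,(\beta/10)^{2^k}$$

Block 0 has at least three bars, and no block has more than four. We obtain a point of $Z$ with

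$$t_0=-\beta,\qquad \min_ix_i\ge\tfrac34,\qquad w(x)\le\hat w-2\beta,\qquad \max_\ell G^\ell\le\beta^{2^{k+1}} \tag{10}$$

For a converse, fix a closed box $U$ centred at $\hat x$ on which $|x_i-\hat x_i|\le1/4$ and $w(x)<S$. For any $x\in U$, define $t_j$ as the volume of the last bar of block $j$, minus one. For $T_\xi$, put $h=2x_1/\xi-2$ as before.

**Proposition 4.4 (Local estimates)**
Consider $R_k$ or $T_\xi$. There is a constant $K$ such that, for small $\varepsilon$, every feasible point of $(\mathcal W^\varepsilon)$ with $x\in U$ satisfies

$$|x_i-\hat x_i-t_j|\le K\sqrt\varepsilon\ \text{ on block }j,\qquad |t_j|\le K\varepsilon^{2^{j-k-1}} \tag{11}$$

For $T_\xi$, it also satisfies

$$t_0(h-t_0)\le K\sqrt\varepsilon \tag{12}$$

*Proof*
By (2), stresses and strains differ by $O(\sqrt\varepsilon)$. By (2) and (7), the nodes with loaded stops are within $O(\varepsilon)$ of their reference positions.

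In load case 1, the stresses in a block are at most $S$ and average $S+O(\sqrt\varepsilon)$. Each of them is therefore $S+O(\sqrt\varepsilon)$. The left stops consequently have clearance at least one, and hence force at most $\varepsilon$. By (6), $\Delta$ is constant on each block up to $O(\varepsilon)$. This proves the first estimate in (11).

In load case 2, each right stop other than that at node $m$ is followed within two bars by a left stop. Strains are at least $-2-O(\sqrt\varepsilon)$, so its node has displacement at most $3+O(\sqrt\varepsilon)$. At node $m$ the same bound follows from $s_m<0$. Since $S>12$, all right stops have clearance at least one and force at most $\varepsilon$.

On each segment bca, pa or dqa, we thus have $s_i=\hat s_i^2-\rho+O(\varepsilon)$, and (8) holds up to $O(\sqrt\varepsilon)$. The coefficient of $\rho$ in (8) is bounded away from zero. The stresses therefore differ by $O(\sqrt\varepsilon)$ from those in Proposition 4.1 for the shifted design with the same parameters. Since the stresses obey their bounds, we obtain (12) and

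$$|t_k|=O(\sqrt\varepsilon),\qquad \varphi(t_j)\le t_{j+1}+O(\sqrt\varepsilon)$$

As $\varphi(t)\ge t^2/14$ for $|t|\le1/4$, backward induction gives the second estimate in (11). □

### 4.5. Global convergence

**Theorem 4.5 (Exact rate)**
For the two-load rod $R_k$, which has $m=3k+4$ bars, put $\alpha=2^{-k-1}=2^{-(m-1)/3}$. There is a constant $K$ such that, for all small $\varepsilon$,

$$2\varepsilon^\alpha\le w^*-w^\varepsilon\le K\varepsilon^\alpha$$

*Proof*
By Proposition 4.2, $\hat x$ is the unique optimal design. The lower bound is (10) with $\beta=\varepsilon^\alpha$.

Choose feasible points of $(\mathcal W^\varepsilon)$ of weight at most $w^\varepsilon+\varepsilon$. Their designs are bounded, and by Proposition 3.1 they converge to $\hat x$. They eventually lie in $U$, where (11) gives $\|x-\hat x\|=O(\varepsilon^\alpha)$. □

Repeating a load case changes neither optimal value. Theorems 3.4 and 4.5 therefore show that, for each fixed $L\ge2$, the worst exponent among trusses with at most $m$ bars and $O(m)$ degrees of freedom is $2^{-\Theta(m)}$.

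The variant $R_k'$ shows that the error can remain large until $\varepsilon$ is doubly exponentially small.

**Theorem 4.6 (Large errors)**
For $R_k'$ with $k\ge2$ and any $S\ge5k+11$, we have $w^*\ge S$. However, $w^\varepsilon<5k+11$ whenever

$$\varepsilon\ge180\cdot12^{-2^k}\qquad\text{and}\qquad\delta(\varepsilon)\le1$$

*Proof*
The first assertion is Proposition 4.2(iii). For the second, take $t_0=0$, $t_1=1$ and $t_{j+1}=\varphi(t_j)$ for $j\ge1$. All volumes are at least one. Since $\sum_{j\ge2}t_j\le1/19$, the weight is below $5k+11$. The inequality $t_{j+1}\le t_j^2/12$ for $j\ge1$ gives $t_k\le12^{1-2^{k-1}}$. Now apply Proposition 4.3. □

For example, take $\delta(\varepsilon)=\varepsilon^2$ and $S=2(5k+11)$. All data are then multiples of $1/4$ of size $O(k^2)$. The relaxed optimum is less than half the true one at $\varepsilon=10^{-15}$ for 16 bars, and at $\varepsilon=10^{-66}$ for 22 bars. Reference [1] reduces $\varepsilon$ by a factor of at most four per step. For $k\ge3$, starting from $\varepsilon=1$, this error persists for at least $2^k$ steps, even if every subproblem is solved globally.

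**Remark 4.7**
The design in Theorem 4.6 also affects other relaxations.

If (8) is used on the segment pa, equilibrium is exact, and one bar exceeds its permitted force by $t_k/2$. A relaxation of the stress constraints, as in Reference [3], accepts the design at that force tolerance.

Alternatively, take $\rho=t_k$ on pa, impose Hooke's law, and let the last left stop open by $t_k/(2+t_k)$. Only one complementarity condition then fails. Its product is at most $2S^2t_k$, so the relaxation of Reference [8] accepts the design at that tolerance.

### 4.6. Convergence of stationary points

**Theorem 4.8 (Non-stationary limits)**
Let $\xi\ge3$, and consider the twelve-bar, two-load rod $T_\xi$. For every sufficiently small $\varepsilon$, the problem $(\mathcal W^\varepsilon)$ has a local minimizer $z^\varepsilon$ that is a KKT point, and $z^\varepsilon\to\hat z$ as $\varepsilon\downarrow0$.

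The limit has weight $19+\xi$, whereas $w^*=19$. A straight segment of feasible points of $(\mathcal W)$ joins $\hat z$ to a global minimizer. In particular, $\hat z$ is neither B-stationary nor weakly stationary.

*Proof*
Put $\beta=\varepsilon^{1/8}$. Let $Y_\varepsilon$ be the set of feasible points of $(\mathcal W^\varepsilon)$ that satisfy the two additional restrictions

$$x\in U,\qquad t_0\le-\beta^2$$

This set is compact: the forces are bounded by (1), and the displacements by (2) and the invertibility of $B$. For small $\varepsilon$, it contains the point in (10). Let $z^\varepsilon$ minimize the weight on $Y_\varepsilon$. Then

$$w(x^\varepsilon)-\hat w\le-2\beta \tag{13}$$

We show that neither additional restriction is active at $z^\varepsilon$. By (11) with $k=2$, we have $t_0=O(\beta)$, $t_1=O(\beta^2)$ and $t_2=O(\beta^4)$. Hence

$$w(x^\varepsilon)-\hat w=\frac\xi2h+4t_0+O(\beta^2) \tag{14}$$

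Dividing (12) by $t_0\le-\beta^2$ gives

$$h\ge t_0-K\beta^2 \tag{15}$$

Relations (13)–(15) imply $(4+\xi/2)t_0\le-2\beta+O(\beta^2)$. Thus $t_0<-\beta^2$ for small $\varepsilon$.

Moreover, (15) bounds $h$ from below, while (13) and (14) bound it from above, so that $h=O(\beta)$. Therefore $x^\varepsilon\to\hat x$, and $x^\varepsilon$ eventually lies in the interior of $U$.

It follows that $z^\varepsilon$ is a local minimizer of $(\mathcal W^\varepsilon)$. By Proposition 3.2, it is a KKT point for small $\varepsilon$. Its states are bounded, and their cluster points are equilibrium states of $\hat x$. These states are unique, because the stiffness matrix is positive definite and $CC^t=I$. Hence $z^\varepsilon\to\hat z$.

By Proposition 4.2(ii), $w^*=19$. Decreasing $x_1$ from $\xi$ to $0$ according to (9) traces a feasible straight segment from $\hat z$ to a global minimizer. The weight decreases linearly along it, which excludes B-stationarity.

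Finally, at $\hat z$ the design is positive and the contact is strictly complementary. Weak, C-, M- and strong stationarity [8] therefore all reduce to the KKT conditions of the smooth problem with constraints (1), Hooke's law and the contact status fixed. A feasible direction of strict descent contradicts those conditions. □

The ratio $(19+\xi)/19$ is arbitrarily large. All the excess weight sits in one bar, which can be thinned away continuously without changing any displacement.

## 5. CONCLUSIONS AND FURTHER RESEARCH

For the relaxation of Reference [1], the worst exponent of convergence of the optimal weight is $1/2$ with one load case. With any fixed larger number of load cases and $O(m)$ degrees of freedom, it is $2^{-\Theta(m)}$.

With two load cases, the Fritz John conclusion of Reference [1] cannot be replaced by weak stationarity without further assumptions. This remains so for exact local minimizers, bounded displacements, volumes bounded away from zero, and strictly complementary contact.

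Our rods rely on exact relations between the gaps and the stress bounds, and we make no claim about generic data. They also use a large ratio of tensile to compressive strength, and the number of obstacles in $R_k$ grows with $m$. We do not know whether exponentially small exponents occur with one symmetric stress bound for all bars, or with non-zero stress bounds and a single obstacle. The best constant in the exponent $2^{-\Theta(m)}$ also remains to be found.
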